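\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed
\def\R{\mathbb{R}}

\begin{document}

\title{A Parameter-Free Bound on the Number of Switches for Finite Horizon Cobb--Douglas Growth Problems with Many Capital Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Parameter-Free Bound on the Number of Switches}
\institute{}
\maketitle

\begin{abstract}
We study finite horizon optimal growth with $n$ capital goods, irreversible investment, a Cobb--Douglas production function with nonincreasing returns, and the utility function $c^\beta$, $0<\beta\le1$. For all positive initial stocks and all nonnegative discount and depreciation rates, the optimal saving policy is unique and consists of at most $5(n+1)(77n)^n$ analytic arcs. The bound depends neither on the horizon nor on any other parameter of the economy. With equal depreciation rates there are at most $2n$ discontinuities. With unequal rates and linear utility there can be $\lfloor (n-1)^2/4\rfloor$ or more. These results prove Huong's uniqueness and regularity conjectures for any number of capital goods and give a corrected form of the conjectured bound on the number of discontinuities.
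\end{abstract}

\section{Introduction}

The growth models of Ramsey \cite{Ramsey} and Solow \cite{Solow} describe an economy by a single capital stock. Actual economies accumulate structures, equipment and human capital, which wear out at very different rates. The usual way to account for this is to let several stocks enter one Cobb--Douglas production function; see \cite{MRW} and \cite[Chapter~5]{BS}.

In the corresponding \textit{optimal economic growth problem}, a planner divides output between consumption and investment in each good. Installed capital can be neither consumed nor converted into another good. Investment in a good may therefore start, stop, and start again, and each such decision changes the return on all the other goods. It is not evident that the number of changes is finite. Optimal controls can switch infinitely often even in convex problems with polynomial data \cite{ZB}.

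For one capital good, Huong \cite{Huong} proved the existence of optimal policies and called a policy \textit{regular} if it is continuous apart from finitely many jumps. For Cobb--Douglas production and utility $c^\beta$, $0<\beta\le 1$, that paper conjectures that (a) the solution is unique, (b) it is regular, and (c) it has at most one discontinuity, whatever the parameters. Explicit solutions for one good and linear production were then found in \cite{HYY1,HYY2}, under conditions on the parameters. Earlier one-good studies include those of Shell \cite{Shell} and Arrow and Kurz \cite{AK}. Two-good Cobb--Douglas models are analyzed in \cite[Chapter~5]{BS} for equal depreciation rates and by Kiselev and Orlov \cite{KO} for distinct ones. Eberly and Van Mieghem \cite{EV} treat many factors, but for a firm that takes its discount rate as given.

This paper treats any number $n$ of goods with arbitrary depreciation rates. For nonincreasing returns, $0<\beta\le1$, a nonnegative discount rate and positive initial stocks, we prove that the optimal policy is unique and piecewise analytic, and that \textit{the number of pieces is bounded in terms of $n$ alone}. Thus the parameter-free bound sought in (c) exists in every dimension, although it is not $1$. We also show that any such bound must grow at least quadratically in $n$. We do not determine its exact order.

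General bounds on the number of switchings for analytic systems, such as that of Sussmann \cite{Sussmann}, depend on the system, on a compact set of states and on the length of the time interval. They cannot give our theorem, in which the horizon and the ratios of the depreciation rates are unbounded. Our proof starts from Arrow's description of the intervals on which irreversible investment is blocked \cite{Arrow}. The new step is to single out a \textit{leading good}, whose incentive to invest has a sign that does not depend on how saving is divided among the goods not yet examined. This lets us remove the goods one at a time.

Section~\ref{sec:prelim} describes the model and its optimality conditions. The general bound is proved in Section~\ref{sec:general}. Section~\ref{sec:special} presents problems with few and with many discontinuities. Section~\ref{sec:further} discusses the assumptions and some open questions.

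\section{Preliminaries}\label{sec:prelim}

A dot denotes a time derivative, and $h_+=\max\{h,0\}$. Controls that agree almost everywhere (a.e.) are identified. Two standard facts will be used repeatedly.
\begin{itemize}
\item[(D)] Two a.e.\ differentiable functions have the same derivative a.e.\ on the set where they coincide.
\item[(M)] Suppose that $h(t)-Kt$ is nonincreasing for some constant $K$. If $\dot h\le0$ a.e., then $h$ is nonincreasing. If $\dot h\le0$ a.e.\ on $\{h>0\}$, then $h_+$ is nonincreasing.
\end{itemize}

\subsection{Optimal Economic Growth Models with Many Capital Goods}

Let $k_i$ be the per capita stock of good $i$, let $s_i$ be the share of output invested in it, and put $S=s_1+\dots+s_n$. Output and consumption are
$$Y=\phi(k):=A\prod_{i=1}^nk_i^{\alpha_i},\qquad c=(1-S)Y.$$
The problem $(GP_n)$ is to
\begin{equation*}
\mbox{maximize}\quad\int_{t_0}^Tc(t)^\beta e^{-\lambda t}\,dt
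\end{equation*}
over absolutely continuous $k:[t_0,T]\to\R^n_+$ and measurable $s$ satisfying
\begin{equation*}
\dot k_i=s_i\phi(k)-\sigma_ik_i,\quad s_i\ge0,\quad S\le1\quad\mbox{a.e.},\qquad k(t_0)=k^0.
\end{equation*}
Throughout the paper, the parameters satisfy $T>t_0\ge0$ and
\begin{equation}\label{param}
A>0,\quad \alpha_i>0,\quad \sum_i\alpha_i\le1,\quad 0<\beta\le1,\quad\lambda\ge0,\quad\sigma_i\ge0,\quad k_i^0>0.
\end{equation}
For $n=1$ this is the typical problem of \cite[Section~4]{Huong}, with a positive initial stock. We write
$$\theta=1-\beta,\qquad\bar\sigma=\sum_i\alpha_i\sigma_i.$$

\begin{definition}
A policy $s$ \textit{consists of at most $N$ analytic arcs} if $[t_0,T]$ can be cut into at most $N$ intervals, on each of which $s$ agrees a.e.\ with a function that is real analytic on a neighborhood of the closed interval.
\end{definition}

Such a policy is regular in the sense of \cite[Definition~5.1]{Huong}. Its \textit{discontinuities} are the cut points at which the two one-sided limits differ.

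\subsection{Existence, Uniqueness, and Optimality Conditions}

\begin{proposition}\label{prop:pmp}
The problem $(GP_n)$ has exactly one global solution. A feasible process is this solution if and only if there is a Lipschitz function $q:[t_0,T]\to\R^n$ with $q(T)=0$ such that, a.e.,
\begin{gather}
\dot q_i=(\lambda+\sigma_i)q_i-p\,\alpha_iY/k_i,\quad\mbox{where }\ p:=\max\{\beta Y^{-\theta},q_1,\dots,q_n\},\label{adj}\\
s_i(p-q_i)=0,\qquad
\begin{cases}p=\beta c^{-\theta}&\mbox{if }\beta<1,\\ (p-1)c=0&\mbox{if }\beta=1.\end{cases}\label{max}
\end{gather}
If $\beta=1$ and $\sum_i\alpha_i=1$, then $\{t:q_1=\dots=q_n=1\}$ is a null set.
\end{proposition}

\begin{proof}
Since $\dot k_i\ge-\sigma_ik_i$ and $\phi(k)\le A\max\{1,\sum_ik_i\}$, all feasible trajectories lie in a compact subset of the open orthant. The dynamics are affine in $s$ and the integrand is continuous and concave in $s$. Hence Filippov's theorem \cite[Theorem~9.3.i]{Cesari} gives a solution, as in \cite{Huong}. Conditions \eqref{adj}--\eqref{max} are the Pontryagin maximum principle for a free endpoint, with current value Hamiltonian $((1-S)Y)^\beta+\sum_iq_i(s_iY-\sigma_ik_i)$.

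Conversely, let $(k,s,q)$ satisfy these conditions, and mark any other feasible process by tildes. By \eqref{max} and the concavity of $\phi$,
\begin{align*}
\tilde c^{\,\beta}-c^\beta\le p(\tilde c-c)&\le p\nabla\phi(k)\cdot(\tilde k-k)-q\cdot(\tilde s\tilde Y-sY)\\
&=-e^{\lambda t}\frac d{dt}\big[e^{-\lambda t}q\cdot(\tilde k-k)\big].
\end{align*}
Multiplying by $e^{-\lambda t}$ and integrating shows that $(k,s)$ is optimal.

Let $\beta=1=\sum_i\alpha_i$, and suppose that all $q_i$ equal $1$ on a set of positive measure. By (D), this set contains a time at which $\partial_i\phi(k)=\lambda+\sigma_i$ for all $i$. Concavity and homogeneity then give $Y\le\sum_i(\lambda+\sigma_i)k_i$ at all times. Therefore
$$\frac d{dt}\Big[e^{-\lambda t}\sum_i(1-q_i)k_i\Big]=e^{-\lambda t}\Big(Y-\sum_i(\lambda+\sigma_i)k_i\Big)\le0.$$
This is impossible, because the function in brackets vanishes at some time and is positive at $T$.

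Finally, if the second process is also optimal, then both inequalities in the sufficiency argument are equalities a.e. If $\sum_i\alpha_i<1$, strict concavity gives $\tilde k=k$. If $\sum_i\alpha_i=1$, we obtain $\tilde k=\mu k$ for a scalar function $\mu$ with $\mu(t_0)=1$, and the state equations give $\dot\mu\sum_ik_i=\mu c-\tilde c$. If $\beta<1$ or $p>1$, then $\tilde c=c$. Where some $q_i<p$, we have $\tilde s_i=s_i=0$ and so $\dot\mu=0$. These cases cover almost every $t$. Thus $|\dot\mu|\le K|\mu-1|$ for a constant $K$, and $\mu\equiv1$. The trajectory determines the control. \qed
\end{proof}

\section{General Cobb--Douglas Growth Problems}\label{sec:general}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all parameters satisfying \eqref{param} and every finite horizon, the optimal policy of $(GP_n)$ consists of at most $5(n+1)(77n)^n$ analytic arcs.
\end{theorem}

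The proof occupies the rest of this section.

\subsection{The Interest Rate}

Along the optimal process, define
$$r=\lambda-\frac{\dot p}p,\quad g=\frac{\dot Y}Y,\quad \iota_i=\frac{s_iY}{k_i},\quad m_i=r+\sigma_i,\quad C_i=\{t:q_i(t)=p(t)\}.$$
Thus $r$ is the interest rate, $\iota_i$ is the gross investment rate of good $i$, and $m_i$ is its user cost. We have $g=\sum_i\alpha_i\iota_i-\bar\sigma$, and $\iota_i=0$ a.e.\ outside $C_i$. If $\beta<1$, then \eqref{max} shows that $c$ and $S$ are Lipschitz. Where $m_i>0$, we also define the \textit{desired investment rate}
$$D_i=\sigma_i+g-\dot r/m_i.$$

\begin{lemma}\label{lem:basic}
The function $r$ has a representative for which $r(t)-Kt$ is nonincreasing for some $K$. Moreover,
\begin{equation}\label{contact}
m_i=\alpha_iY/k_i>0,\quad \iota_i=D_i,\quad s_i=\alpha_iD_i/m_i\qquad\mbox{a.e.\ on }C_i.
\end{equation}
\end{lemma}

\begin{proof}
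Each $q_i$ has a Lipschitz derivative. If $\beta<1$ and $p(t_1)=\beta Y(t_1)^{-\theta}$, then $S(t_1)=0$, so that $g(t)=-\bar\sigma+O(|t-t_1|)$ uniformly in $t_1$. If $\beta=1$, then $\beta Y^{-\theta}$ is constant. Hence, at every point, $\log p$ is touched from below by a parabola of uniformly bounded curvature. So $\log p+Kt^2/2$ is convex for some $K$, which is the first assertion. Applying (D) to $q_i=p$ gives $m_i=\alpha_iY/k_i$ a.e.\ on $C_i$. A second application gives $\dot r/m_i=g-\iota_i+\sigma_i$. \qed
\end{proof}

We use this representative from now on. Suppose that $t\in C_j$ for $j\in B$ and $s_j(t)=0$ for $j\notin B$. For almost every such $t$, \eqref{contact} yields
\begin{equation}\label{linear}
\begin{aligned}
\Big(1-\sum_{j\in B}\alpha_j\Big)g+\Big(\sum_{j\in B}\frac{\alpha_j}{m_j}\Big)\dot r&=-\sum_{j\notin B}\alpha_j\sigma_j,\\
\Big(\sum_{j\in B}\frac{\alpha_j}{m_j}\Big)g-\Big(\sum_{j\in B}\frac{\alpha_j}{m_j^2}\Big)\dot r&=S-\sum_{j\in B}\frac{\alpha_j\sigma_j}{m_j}.
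\end{aligned}
\end{equation}
If $B\ne\emptyset$, this linear system for $(g,\dot r)$ has a negative determinant.

Good $i$ is called \textit{settled} on an open interval if either $q_i\equiv p$ or $s_i=0$ a.e.\ there. The next lemma is a form of Arrow's argument on blocked intervals \cite{Arrow}.

\begin{lemma}\label{lem:gap}
Let $I$ be an interval such that $D_i\ge0$ a.e.\ on $I\cap\{m_i>0\}$. Then $C_i\cap I$ is connected. In particular, $I$ can be cut into at most three intervals on which $i$ is settled.
\end{lemma}

\begin{proof}
Put $\psi=m_ie^{-\sigma_it}/Y$. Where $\psi>0$ we have $\dot\psi=-\psi D_i$, so $\psi_+$ is nonincreasing on $I$ by (M). Suppose that $q_i<p$ on an interval whose endpoints lie in $C_i\cap I$. On it, $\psi^0=\alpha_i/(k_ie^{\sigma_it})$ is a positive constant, and
\begin{equation}\label{gap}
\frac d{dt}\big[(p-q_i)e^{-(\lambda+\sigma_i)t}\big]=pYe^{-\lambda t}(\psi^0-\psi).
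\end{equation}
The function in brackets is positive inside this interval and vanishes at both ends. So $\psi<\psi^0$ at some time and $\psi>\psi^0$ at a later time, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:linear}
If $\beta=1$, then $r\ge\lambda$ and $r$ is nonincreasing on $(t_0,T)$. Hence there is $t^*\in[t_0,T)$ such that $S=1$ before $t^*$ and $p=1$ after $t^*$.
\end{lemma}

\begin{proof}
Consider \eqref{linear} with $S=1$ and $r\ge0$. If $\sum_B\alpha_j=1$, the first equation gives $\dot r=0$. If $\sum_B\alpha_j<1$, then $\dot r<0$. Indeed, otherwise the first equation gives $g\le0$, and the second gives $S\le\sum_B\alpha_j\sigma_j/m_j<1$.

On $\{S<1\}$ we have $p=1$, so $r=\lambda$ and $\dot r=0$ a.e.\ there. By (M), $r_+$ is nonincreasing. If $r(t_1)<\lambda$, then $r<\lambda$ just after $t_1$ and $r\le\lambda$ up to $T$. This gives $p(T)>1$, which contradicts $q(T)=0$. \qed
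\end{proof}

\subsection{Leading Goods}

Let $B$ and $F$ be disjoint sets of goods. An open interval is \textit{of type $(B,F)$} if on it $q_j\equiv p$ for $j\in B$, and $s_j=0$ a.e.\ for $j\notin B\cup F$. Nothing is required of the goods in $F$. The whole horizon is of type $(\emptyset,\{1,\dots,n\})$, and our aim is to cut it into intervals with $F=\emptyset$.

Fix an interval $I$ of type $(B,F)$ with $F\ne\emptyset$. Introduce the constants
$$a=1-\sum_{j\in B}\alpha_j>0,\quad b_j=\frac{\alpha_j}a,\quad\gamma=-\sum_{j\notin B}b_j\sigma_j,\quad\delta_j=\sigma_j+\gamma,\quad z_0=\lambda-\beta\gamma\ge0.$$
Put $z=r-\gamma$, so that $m_j=z+\delta_j$. A prime denotes differentiation with respect to $z$. Define
$$\kappa=\sum_{j\in B}\frac{b_j}{m_j},\qquad J=\kappa^2-\kappa',\qquad v_l=\frac{\delta_l}{\kappa+1/m_l}\ \ (m_l>0),\qquad\zeta=\sum_{l\in F}b_l\iota_l.$$
The first three are rational functions of $z$. From \eqref{contact} and $g=\sum_i\alpha_i(\iota_i-\sigma_i)$ we get, a.e.\ on $I$,
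\begin{equation}\label{D}
g=\gamma+\zeta-\kappa\dot r,\qquad D_l=\delta_l+\zeta-\Big(\kappa+\frac1{m_l}\Big)\dot r=\zeta+\Big(\kappa+\frac1{m_l}\Big)(v_l-\dot r).
\end{equation}
A good $\ell\in F$ is a \textit{leader} at a given time if $m_\ell>0$ and $v_\ell\ge v_l$ for all $l\in F$ with $m_l>0$.

\begin{lemma}\label{lem:leader}
The following hold a.e.\ on $I$.
\begin{itemize}
\item[\rm(a)] If $\zeta>0$, then $\dot r\le v_l$ for some $l\in F$ with $m_l>0$.
\item[\rm(b)] If $m_l>0$ and $\dot r\le v_l$, then $D_l\ge0$.
\item[\rm(c)] If $B=\emptyset$ and $\zeta=0$, then $z=z_0$ and $\dot r=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta>0$. Since $\sum_Fb_l\le1$, some $l\in F$ has $\iota_l\ge\zeta$. For this good $m_l>0$ and $D_l=\iota_l$, so \eqref{D} gives (a). Assertion (b) is immediate from \eqref{D}. In case (c) we have $S=0$, $g=\gamma$ and $p=\beta Y^{-\theta}$. By (D), $r=\lambda+\theta\gamma$ and $\dot r=0$. \qed
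\end{proof}

For the rest of this subsection let $B\ne\emptyset$. Then $r$ is Lipschitz on $I$ by \eqref{contact}, and $\kappa,J>0$. Put
$$x=\frac{1-S}a,\qquad y=x-1-z\kappa,\qquad w=\frac yJ.$$
Summing $s_j=\alpha_jD_j/m_j$ over $B$ and using \eqref{D}, we obtain
\begin{equation}\label{budget}
J\dot r=y+\kappa\zeta+\frac1a\sum_{l\in F}s_l.
\end{equation}
Thus $\dot r\ge w$, with equality when $\zeta=0$.

If $\beta<1$, then $\dot c/c=(r-\lambda)/\theta$, so $\dot x/x=(z-z_0)/\theta-\zeta+\kappa\dot r$. Therefore
$$\dot y=x\Big(\frac{z-z_0}\theta-\zeta\Big)+(\kappa y+zJ)\dot r.$$
Substituting \eqref{budget} for $J\dot r$ and using $a\zeta=\sum_Fs_lm_l$ gives
\begin{equation}\label{ydot}
\dot y=(z+\kappa\dot r-\zeta)\,y+\frac{x(z-z_0)}\theta-\frac1a\sum_{l\in F}\delta_ls_l.
\end{equation}
For $\beta<1$ and $\ell\in F$ we also define the rational function
\begin{equation}\label{E}
E_\ell(z)=\frac{z-z_0}\theta\Big(\frac{1+z\kappa}J+v_\ell\Big)+zv_\ell+\Big(\kappa-\frac{J'}J\Big)v_\ell^2-v_\ell v_\ell'.
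\end{equation}

\begin{lemma}\label{lem:omega}
Let $B\neq\emptyset$, and let $\ell$ be a leader at all times of $I$ at which $m_\ell>0$. Put $\Omega=\{t\in I:m_\ell>0,\ w>v_\ell\}$.
\begin{itemize}
\item[\rm(a)] One has $\zeta=0$ a.e.\ on $\Omega$, and $D_\ell\ge0$ a.e.\ on $\{m_\ell>0\}\setminus\Omega$.
\item[\rm(b)] Let $\beta<1$. If $t\in I$ is the left (resp., right) endpoint of a component of the open set $\Omega$ and $m_\ell(t)>0$, then $E_\ell(z(t))\ge0$ (resp., $\le0$).
\end{itemize}
\end{lemma}

\begin{proof}
Let $m_\ell>0$. If $\zeta>0$, then $w\le\dot r\le v_\ell$ by Lemma~\ref{lem:leader}(a). If $\zeta=0$, then $\dot r=w$. Together with Lemma~\ref{lem:leader}(b), this proves (a). On $\Omega$, equations \eqref{budget} and \eqref{ydot} become
$$\dot z=w,\qquad\dot w=\frac{z-z_0}\theta\Big(\frac{1+z\kappa}J+w\Big)+zw+\Big(\kappa-\frac{J'}J\Big)w^2.$$
At the endpoint $t$ we have $w=v_\ell$. The one-sided derivative of $w-v_\ell$ from within the component is therefore $E_\ell(z(t))$, and (b) follows. \qed
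\end{proof}

The next inequality will prevent repeated visits to $\Omega$ when $r$ is not monotone.

\begin{lemma}\label{lem:cross}
Let $\beta<1$, $B\ne\emptyset$, and $\delta_j\ge\delta_\ell>0$ for all $j\in B$. If $z_1>z_0$ and $E_\ell(z_1)\ge0$, then $E_\ell(z)>0$ for all $z>z_1$.
\end{lemma}

\begin{proof}
We drop the index $\ell$. For $z>z_0\ge0$ we have $m>\delta$ and $v>0$. It suffices to show that $(E/v)'>0$ at every zero $z>z_0$ of $E$.

Let $\mathcal D=m\,d/dz$ and $\eta_j=m/m_j\in(0,1]$, so that $\mathcal D\eta_j=\eta_j(1-\eta_j)$. Put
$$\mu=m\kappa=\sum_Bb_j\eta_j,\qquad G_1=\frac{\mathcal D\mu}{1+\mu}\ge0,\qquad G_2=-\frac{\mathcal DJ}J,\qquad G=\mu+G_1+G_2.$$
Since $v=\delta m/(1+\mu)$, we have $\mathcal Dv/v=1-G_1$, and
\begin{equation}\label{Ev}
\frac Ev=\frac{z-z_0}\theta\Big(1+\frac{1+z\kappa}{Jv}\Big)+z-\Psi,\qquad\Psi:=\frac{\delta(1-G)}{1+\mu}.
\end{equation}
The functions $1+z\kappa$, $1/J$ and $(z-z_0)/v=(1+\mu)(z-z_0)/(\delta(z+\delta))$ are positive and nondecreasing. So the first term of \eqref{Ev} is positive and nondecreasing. At a zero of $E$ we thus have $G<1$, and it remains to prove that $\Psi'<1$ there.

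As $\mathcal D^2\mu=\sum_Bb_j(1-2\eta_j)\eta_j(1-\eta_j)\ge-\mathcal D\mu$, we have
$$\mathcal D(\mu+G_1)=\mathcal D\mu+\frac{\mathcal D^2\mu}{1+\mu}-G_1^2\ge-G_1^2.$$
Next, $J$ is a sum of positive constant multiples of the functions $1/(m_im_j)$, $i,j\in B$. Dividing these terms by $J$ gives a probability distribution on the pairs $(i,j)$. Under it, $G_2$ is the mean of $Z=\eta_i+\eta_j\in(0,2]$. Differentiating this mean gives
$$\mathcal DG_2=\mathbb E[\mathcal DZ]-\mathbb E[Z^2]+G_2^2\ge G_2^2-2G_2.$$
Since $0\le G_1\le1-G_2$, it follows that
$$-\mathcal DG\le(1-G_2)^2+2G_2-G_2^2=1.$$
Finally, $G<1$ and $\mathcal D\mu\ge0$ imply $\Psi'\le\delta/m<1$. \qed
\end{proof}

\subsection{Two Subdivision Lemmas}

\begin{lemma}\label{lem:A}
Let $\beta<1$, and let $I$ be of type $(B,F)$. Suppose that $\ell\in F$ satisfies $\sigma_l\le\sigma_\ell\le\sigma_j$ for all $l\in F$ and $j\in B$. Then $I$ can be cut into at most five intervals, on each of which $r$ is monotone or $\ell$ is settled.
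\end{lemma}

\begin{proof}
If $\delta_\ell\ge0$, then $\ell$ is a leader whenever $m_\ell>0$. If $\delta_\ell\le0$, then $v_l\le0$ for all $l\in F$ with $m_l>0$.

Let $B=\emptyset$. If $\delta_\ell\ge0$, Lemma~\ref{lem:leader} gives $D_\ell\ge0$ a.e.\ on $\{m_\ell>0\}$, and Lemma~\ref{lem:gap} applies. If $\delta_\ell<0$, Lemma~\ref{lem:leader} gives $\dot r\le0$ a.e., and $r$ is nonincreasing by (M).

Let $B\ne\emptyset$. On each component of the open set $\{y>0\}$, $r$ is strictly increasing by \eqref{budget}. We claim that
\begin{equation}\label{positive}
s_l>0,\ l\in F\quad\Longrightarrow\quad\delta_l>0\qquad\mbox{a.e.\ on }\{y>0\}.
\end{equation}
Indeed, $m_j\ge m_l>0$ for $j\in B$ gives $J\le\kappa(\kappa+1/m_l)$. By \eqref{budget}, $(\kappa+1/m_l)\dot r\ge J\dot r/\kappa\ge\zeta$. Hence \eqref{D} gives $\delta_l\ge D_l=\iota_l>0$.

Call a component of $\{y>0\}$ \textit{late} if its left endpoint belongs to $I$. At that endpoint $y=0$ and $z\ge z_0$. For if $z<z_0$ there, then \eqref{ydot} and \eqref{positive} would give $\dot y\le Ky$ just afterwards, and $y$ could not become positive. Thus $z>z_0$ on every late component. At most one component is not late, and it is an initial segment of $I$.

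\textit{Case $\delta_\ell\le0$.} By \eqref{positive}, the last sum in \eqref{ydot} vanishes on $\{y>0\}$. On a late component we therefore have $\dot y\ge-Ky$, so this component extends to the right end of $I$. Hence $\{y\le0\}$ is connected. On it $\dot r\le0$ a.e., by \eqref{budget} if $\zeta=0$ and by Lemma~\ref{lem:leader}(a) if $\zeta>0$. So $I$ consists of at most three intervals on which $r$ is monotone.

\textit{Case $\delta_\ell>0$.} The set $\Omega$ of Lemma~\ref{lem:omega} is contained in $\{y>0\}$. Consider a component of $\Omega$ that lies in a late component. At the left end of the late component, $m_\ell>0$ and $w=0<v_\ell$. So the component of $\Omega$ begins strictly later, at a value $z_1>z_0$ with $E_\ell(z_1)\ge0$. Since $z$ increases along it, Lemmas~\ref{lem:omega}(b) and~\ref{lem:cross} show that it cannot end inside $I$. Thus $\Omega$ is covered by an initial and a final segment of $I$, possibly empty, on which $r$ is increasing. By Lemmas~\ref{lem:omega}(a) and~\ref{lem:gap}, the interval between them splits into at most three on which $\ell$ is settled. \qed
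\end{proof}

\begin{lemma}\label{lem:B}
Let $I$ be of type $(B,F)$ with $F\ne\emptyset$. Suppose that $r$ is monotone on $I$ and that $m_l>0$ on $I$ for all $l\in F$. Then $I$ can be cut into at most $77n$ intervals, on each of which some good of $F$ is settled.
\end{lemma}

\begin{proof}
Put $d=|B|\le n-1$ and $\Pi=\prod_Bm_j$. For fixed $z$, the number $v_l$ is the value at $m=m_l$ of the function $m(m-z)/(1+\kappa m)$. The sublevel sets of this function in $m>0$ are intervals. So if $l_1,l_2\in F$ have the smallest and the largest depreciation rate in $F$, one of them is always a leader. The sign of $v_{l_2}-v_{l_1}$ is that of
$$(\sigma_{l_2}-\sigma_{l_1})\,P_0(z),\qquad P_0=\Pi\cdot(\kappa m_{l_1}m_{l_2}+m_{l_1}+m_{l_2}-z),$$
and $P_0$ is a polynomial of degree $d+1$.

If $d\ge1$, write $\kappa=P_1/\Pi$, $J=P_2/\Pi^2$ and $v_\ell=\delta_\ell m_\ell\Pi/P_3$, where $P_3=\Pi+m_\ell P_1$. The polynomials $P_2$ and $P_3$ have degrees $2d-2$ and $d$. As $z\to\infty$,
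$$\frac{1+z\kappa}J\sim\frac{z^2}{\sum_Bb_j},\qquad v_\ell=O(z).$$
For $\beta<1$, formula \eqref{E} therefore shows that $P_2P_3^3E_\ell$ is a polynomial of degree exactly $5d+1$. For $\beta=1$ we put instead $E_\ell=(1+z\kappa)/J+v_\ell$. Then $P_2P_3E_\ell$ is a polynomial of degree exactly $3d$.

Call \textit{critical} the value $z_0$, the zeros of $P_0$ and, if $d\ge1$, the zeros of $E_{l_1}$ and $E_{l_2}$. There are at most $11d+4<11n$ critical values. As $z$ is monotone, $I$ splits into at most $11n$ intervals on which $z$ is constant and at most $11n$ intervals on which $z$ stays in one component of the set of noncritical values. Each of them has a fixed leader $\ell\in\{l_1,l_2\}$.

Suppose that $z$ is constant. If $v_\ell<0$, then $\zeta=0$ by Lemma~\ref{lem:leader}(a), and $\ell$ is settled. If $v_\ell\ge0$, then $D_\ell\ge0$, and three pieces suffice by Lemma~\ref{lem:gap}.

Suppose that $z$ is noncritical. If $B=\emptyset$, Lemma~\ref{lem:leader} gives $\zeta>0$ and $D_\ell\ge0$ a.e., and again three pieces suffice. If $B\ne\emptyset$, then $E_\ell(z)$ has a constant nonzero sign. For $\beta=1$ we have $r\ne\lambda$, so $S=1$ a.e.\ and $v_\ell-w=E_\ell(z)$. Hence $\Omega$ is, up to a null set, empty or the whole interval. For $\beta<1$, Lemma~\ref{lem:omega}(b) shows that $\Omega$ is empty, an initial segment, or a final segment. In both cases, Lemmas~\ref{lem:omega}(a) and~\ref{lem:gap} give at most four pieces on which $\ell$ is settled.

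The total is at most $3\cdot11n+4\cdot11n=77n$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $I$ be of type $(B,F)$ with $|F|=f$, and let $r$ be monotone on $I$. Cut $I$ into at most $f+1$ intervals on which each $m_l$, $l\in F$, is either positive throughout or nonpositive throughout. Goods with $m_l\le0$ receive no investment, by \eqref{contact}, and can be removed from $F$. Each application of Lemma~\ref{lem:B} removes one more good from $F$. Hence $I$ splits into at most $(f+1)(77n)^f$ intervals on which all goods are settled.

If $\beta=1$, this applies to the whole horizon by Lemma~\ref{lem:linear}, and we make one more cut at $t^*$.

If $\beta<1$, consider intervals of type $(B,F)$ such that $\sigma_j\ge\sigma_l$ for all $j\in B$ and $l\in F$. The whole horizon is such an interval. We claim that each of them splits into at most $5(f+1)(77n)^f$ intervals on which all goods are settled. This is trivial for $f=0$. For $f\ge1$, apply Lemma~\ref{lem:A}. A piece on which $r$ is monotone needs at most $(f+1)(77n)^f$ intervals. A piece on which $\ell$ is settled is of the same kind as $I$, with $f-1$ in place of $f$. By induction it needs at most $5f(77n)^{f-1}\le(f+1)(77n)^f$ intervals. This proves the claim.

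It remains to prove analyticity on each resulting interval, which is of type $(B,\emptyset)$. If $B=\emptyset$, then $s=0$. Otherwise $r$ is Lipschitz, and the costs $m_j=\alpha_jY/k_j$, $j\in B$, are bounded away from zero. By \eqref{contact} and \eqref{linear}, the quantities $g$, $\dot r$ and $s_j$ are rational functions of $(r,S)$ with no poles where these costs are positive.

If $\beta<1$, the equation $\dot S=(1-S)\big(g-(r-\lambda)/\theta\big)$ completes an analytic differential system for $(r,S)$. If $\beta=1$ and the interval precedes $t^*$, then $S=1$, and $r$ solves an analytic equation. In both cases the solution stays in a compact subset of the domain, so it extends analytically past the ends of the interval. If $\beta=1$ and the interval follows $t^*$, then $r=\lambda$, and $\sum_B\alpha_j<1$ by the last assertion of Proposition~\ref{prop:pmp}. The first equation of \eqref{linear} shows that $g$ is constant, and hence so is $s$. \qed

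\section{Special Cobb--Douglas Growth Problems}\label{sec:special}

When the depreciation rates are equal, or the utility is linear and no rate is too small, investment in a good is never resumed after it has stopped.

\begin{theorem}\label{thm:few}
In addition to \eqref{param}, assume either that $\sigma_1=\dots=\sigma_n$, or that $\beta=1$ and $\sigma_i\ge\bar\sigma$ for all $i$. Then every set $C_i$ is connected, and the optimal policy has at most $2n$ discontinuities.
\end{theorem}

\begin{proof}
In the first case take $B=\emptyset$ and $F=\{1,\dots,n\}$. The numbers $\delta_i=\sigma_i-\bar\sigma$ are equal and nonnegative, so Lemma~\ref{lem:leader} gives $D_i\ge0$ a.e.\ on $\{m_i>0\}$ for every $i$. In the second case, $D_i\ge0$ follows from $g\ge-\bar\sigma$ and Lemma~\ref{lem:linear}. By Lemma~\ref{lem:gap}, each $C_i$ is connected. As shown above, $s$ is analytic away from the endpoints of these sets and, when $\beta=1$, from $t^*$. If $t^*>t_0$, then some $C_i$ begins at $t_0$. So there are at most $2n$ interior cut points. \qed
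\end{proof}

In general, no bound linear in $n$ is possible. In the construction below, output is held back by the decay of several abundant short-lived goods. Each time one of them begins to receive investment, every good in a second family goes through a pause in investment.

\begin{theorem}\label{thm:many}
For every $n\ge3$ there is a problem $(GP_n)$ with $\beta=1$, $\lambda=0$, $\sum_i\alpha_i<1$ and $0<\sigma_i\le1$ whose optimal policy has at least $\lfloor(n-1)^2/4\rfloor$ discontinuities.
\end{theorem}

\begin{proof}
Let $M=\lfloor(n-1)/2\rfloor$ and $L=n-1-M$, so that $ML=\lfloor(n-1)^2/4\rfloor$. We first solve an auxiliary problem with goods $0,1,\dots,M$, where
$$\alpha_0=\tfrac14,\quad\sigma_0=\varepsilon,\qquad\alpha_i=\tfrac1{4M},\quad\sigma_i=1\quad(1\le i\le M),$$
and $\varepsilon>0$ is small. Here $\bar\sigma=(1+\varepsilon)/4$. We then add $L$ goods with very small exponents.

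\smallskip
\textit{Step 1: The regimes with full saving.} For $0\le j\le M$ and $r\in[0,1]$, let $(g,\dot r)=(g_j,-R_j)$ solve \eqref{linear} with $B=\{0,\dots,j\}$ and $S=1$. The proof of Lemma~\ref{lem:linear} shows that $R_j>0$. Let $f_j=s_1+\dots+s_j$, with $s_i$ given by \eqref{contact}, and put
$$Q_j(r,\sigma)=(r+\sigma)(\sigma+g_j)+R_j.$$
This is the value of $m_iD_i$ for a good with depreciation rate $\sigma$. We have $Q_j(r,\varepsilon)=4(1-f_j)(r+\varepsilon)^2$ and $g_j=r+\varepsilon+(1-\varepsilon)f_j-\bar\sigma$. Hence
\begin{gather}
Q_j(r,\sigma)=4(1-f_j)(r+\varepsilon)^2+(\sigma-\varepsilon)\big(\sigma+2r+2\varepsilon-\bar\sigma+(1-\varepsilon)f_j\big),\label{Q}\\
f_j\,(r+1)^2=\tfrac j{4M}\,Q_j(r,1).\label{f}
\end{gather}
For $\sigma=1$, the right side of \eqref{Q} is an affine function of $f_j$. On $[0,1]$ it is positive and at most $(6-4f_j)(r+1)^2$. So \eqref{f} gives
$$0=f_0<f_1<\dots<f_M\le\tfrac34.$$
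As $(r,\varepsilon)\to0$, $f_j$ tends to $3j/(4(4M-j))$, which is less than $1/4$ for $j<M$.

Put $\sigma^*=3\varepsilon$ and $H_j=4(1-f_j)(r+\varepsilon)^2$, and let $j<M$. If $H_j\le4\varepsilon^2$, then $r\le\varepsilon$, and \eqref{Q} gives $Q_j(r,\sigma^*)\le2\varepsilon(9\varepsilon+f_j-\frac14)$. Fix $\varepsilon$ so small that this is negative for all $j<M$. In particular $Q_j(0,\sigma^*)<0$. At any zero $r$ of $Q_j(\cdot,\sigma^*)$ we then have
\begin{equation}\label{signs}
\partial_\sigma Q_j(r,\sigma^*)=2\varepsilon-\frac{H_j}{2\varepsilon}<0,\qquad Q_{j+1}(r,\sigma^*)>0.
\end{equation}
The second inequality holds because the right side of \eqref{Q} is affine in $f_j$ and is positive when $f_j$ is replaced by $1$.

Since $Q_0(1,\sigma^*)>0$, we can set $r_0=1$ and let $r_{j+1}$ be the largest zero of $Q_j(\cdot,\sigma^*)$ in $(0,r_j)$, for $j<M$. Set $r_{M+1}=0$. Note that $g_M>0$ by \eqref{linear}. Thus $Q_j(\cdot,\sigma^*)>0$ on $(r_{j+1},r_j]$ for every $j\le M$.

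\smallskip
\textit{Step 2: An optimal process.} Let $t_0=0$. On $[t_j,t_{j+1}]$, let $r$ fall from $r_j$ to $r_{j+1}$ according to $\dot r=-R_j(r)$, with $g=g_j$ and investment in goods $0,\dots,j$. After $t^*=t_{M+1}$, let $r=0$ and use three further stages:
\begin{itemize}
\item on $[t^*,T_0]$, $g=0$ and all goods receive investment;
\item on $[T_0,T_1]$, $g=-\varepsilon/3$ and only goods $1,\dots,M$ receive investment;
\item on $[T_1,T]$, $g=-\bar\sigma$ and no good receives investment.
\end{itemize}
Put $Y=\exp\int_0^tg$, $p=\exp\int_t^Tr$ and $V=Y^{-1}\int_t^TY$. Then $\dot V=-1-gV$ and $V(T)=0$. Solving backwards, we can fix the lengths of the last two stages so that $V(T_1)=1$, $V(T_0)=1/\varepsilon$, and $V$ decreases on $[T_0,T]$. The time $T_0$ is still free.

During the investment period of good $i$, set $k_i=\alpha_iY/m_i$, $s_i=\alpha_iD_i/m_i$ and $q_i=p$. Outside it, set $s_i=0$ and continue $k_i$ and $q_i$ by their differential equations. In every stage $g=\sum_i\alpha_i\dot k_i/k_i$, so $Y=\phi(k)$ for a suitable $A$, and the process is feasible.

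For $i\ge1$ we have $D_i\ge1-\bar\sigma>0$, and \eqref{gap} gives $q_i<p$ on $[0,t_i)$. After the investment period of any good, $q_i=\alpha_iYV/k_i$. Hence $\dot q_i/q_i=\sigma_i-1/V\le0$ there, and $q_i(T)=0$. By Proposition~\ref{prop:pmp}, this is the unique optimal process from its initial point.

\smallskip
\textit{Step 3: The new depreciation rates.} Put
$$\tau(t)=\int_0^tpY,\qquad u_\sigma=pe^{-\sigma t},\qquad\psi_\sigma=\frac{(r+\sigma)e^{-\sigma t}}Y.$$
Then $du_\sigma/d\tau=-\psi_\sigma$ is continuous, and $\dot\psi_\sigma=-e^{-\sigma t}Q_j(r,\sigma)/Y$ on $(t_j,t_{j+1})$. The function $\psi_{\sigma^*}$ is strictly decreasing on $[0,T_0]$ and is $O(e^{-\sigma^*T_0})$ on $[T_0,T]$. Also, $\tau(T)\to\infty$ as $T_0\to\infty$. We can therefore fix $T_0$ so large that the following holds. For each $\bar t\in(0,t^*)$ and $\nu=\psi_{\sigma^*}(\bar t)$, the function $u_{\sigma^*}+\nu\tau$ has the unique minimizer $\bar t$ on $[0,T]$, and its minimum is less than $\nu\tau(T)$.

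Choose $h_0>0$ with $t_j+h_0<t_{j+1}$ for $1\le j\le M$. For $l=1,\dots,L$ in turn, given $h_{l-1}$, put $\nu_{lj}=\psi_{\sigma^*}(t_j+\frac34h_{l-1})$. Choose $\hat\sigma_l\in(\sigma^*,1)$ so close to $\sigma^*$ that, for $1\le j\le M$:
\begin{itemize}
\item[(i)] $Q_j(r(t),\hat\sigma_l)>0$ on $[t_j,t_j+h_0]$, and $Q_{j-1}(r_j,\hat\sigma_l)<0$;
\item[(ii)] all minimizers of $u_{\hat\sigma_l}+\nu_{lj}\tau$ lie in $(t_j+\frac12h_{l-1},t_j+h_{l-1})$, and the minimum is less than $\nu_{lj}\tau(T)$.
\end{itemize}
The second part of (i) is possible by \eqref{signs}. It implies that $u_{\hat\sigma_l}$, as a $C^1$ function of $\tau$, is strictly concave just before $t_j$. So it has no supporting line at $t_j$, and it lies strictly above one of its chords there. We can thus choose $h_l\in(0,\frac12h_{l-1})$ such that, for $1\le j\le M$:
\begin{itemize}
\item[(iii)] as a function of $\tau$, $u_{\hat\sigma_l}$ lies strictly above one of its chords at time $t_j+h_l$.
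\end{itemize}
The $ML$ intervals $I_{lj}=(t_j+h_l,t_j+h_{l-1})$ are disjoint.

\smallskip
\textit{Step 4: Adding the goods.} Fix $\bar\nu>\max\nu_{lj}$. Add $L$ goods, marked by hats, with depreciation rates $\hat\sigma_l$, exponents $\chi>0$ and initial stocks $\chi/\bar\nu$. We examine the optimal process of the enlarged problem as $\chi\to0$.

All stocks are uniformly bounded, and $\hat k_l\ge\chi e^{-T}/\bar\nu$. Hence $\hat k_l^{\,\chi}\to1$ uniformly, the marginal products are uniformly bounded, and the adjoint functions are uniformly Lipschitz. By \eqref{contact} and Lemma~\ref{lem:linear}, a new good receives investment only when $\hat k_l\le\chi Y/\hat\sigma_l$. Thus $\hat k_l=O(\chi)$ and $\int\hat s_l\to0$.

Along a subsequence, $p$ and the old components of $k$ and $q$ converge uniformly, and the old components of $s$ converge weakly. The limit satisfies the state and adjoint equations and \eqref{max}, with $p\ge\max\{1,q_0,\dots,q_M\}$. By \eqref{max}, equality holds here. Proposition~\ref{prop:pmp} identifies the limit with the process of Step~2; note that $k$ determines $q$ through \eqref{adj}. So the whole family converges.

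We claim that, for small $\chi$, the old goods with $q_i=p$ at any time of $I_{lj}$ are exactly $0,\dots,j$. Goods $i>j$ are excluded by the convergence of $q$ and $p$. For $1\le i\le M$ we still have $D_i\ge1-\bar\sigma>0$. Good $0$ has $D_0>0$ wherever $S=1$. To see this, note that $D_i/m_i$ is the value at $\xi=1/m_i$ of the convex function $1+(g-r)\xi-\dot r\xi^2$, which equals $1$ at $\xi=0$. Some good has $D_i/m_i=s_i/\alpha_i>1$, and good $0$ has the largest $\xi$, so $D_0/m_0>1$.

By Lemma~\ref{lem:gap}, each old set $C_i$ therefore has connected intersection with any fixed compact subinterval of $(0,t^*)$, once $\chi$ is small. By the convergence of $k$, each good $i\le j$ receives investment both shortly before and shortly after $I_{lj}$. This proves the claim.

On $I_{lj}$, the rate $r=\alpha_0Y/k_0-\varepsilon$ now converges uniformly, and the new goods change the coefficients of \eqref{linear} by $O(\chi)$. By (i), $\hat D_l$ is a.e.\ bounded below on $I_{lj}$ by a positive constant. Thus, for a fixed small $\chi$, the positive values of $\hat s_l$ on $I_{lj}$ are bounded away from zero.

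Finally, define $\tau$ and $u=u_{\hat\sigma_l}$ for the enlarged problem as in Step~3. For small $\chi$ they still satisfy (ii) and (iii). The function $U=\hat q_le^{-\hat\sigma_lt}$ satisfies
$$U\le u,\qquad U(T)=0,\qquad\frac{dU}{d\tau}=-\frac\chi{\hat k_le^{\hat\sigma_lt}}.$$
So $U$ is convex in $\tau$ with initial slope $-\bar\nu$. It equals $u$ on the support of $\hat s_l$ and is locally affine off that support. By (iii), $U<u$ near $t_j+h_l$, so $\hat s_l=0$ there.

The first minimizer of $U+\nu_{lj}\tau$ is not $0$, because $\bar\nu>\nu_{lj}$. It is not $T$, by (ii). Hence it lies in the support of $\hat s_l$, and so it also minimizes $u+\nu_{lj}\tau$. By (ii), it belongs to $I_{lj}$. Thus $\hat s_l$ takes both zero and positive values on subsets of $I_{lj}$ of positive measure. It must have a discontinuity in $I_{lj}$, and we obtain $ML$ distinct discontinuities. \qed
\end{proof}

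\section{Further Discussions}\label{sec:further}

\subsection{The role of the assumptions}

Nonincreasing returns give the inequality $\sum_Fb_l\le1$, on which Lemma~\ref{lem:leader}(a) rests. The restrictions $\beta>0$ and $\lambda\ge0$ give $z_0\ge0$, which is needed in Lemma~\ref{lem:cross}. For the utility $c^\beta/\beta$ with $\beta<0$, the number $z_0$ may be negative, and our proof does not cover that case.

When $\beta<1$, Section~\ref{sec:general} does not use the terminal condition $q(T)=0$. The bound of Theorem~\ref{thm:main} then holds for every feasible process that satisfies \eqref{adj}--\eqref{max} with some Lipschitz $q$. This includes the normal extremals of problems with prescribed terminal stocks.

\subsection{The number of discontinuities}

For positive initial stocks, Proposition~\ref{prop:pmp} and Theorem~\ref{thm:main} establish conjectures (a) and (b) of \cite{Huong} for every $n$. The literal bound in (c) fails already for $n=1$. With linear utility, $\alpha_1<1$, a small initial stock and a long horizon, the classical policy saves everything, then holds the steady state, and finally saves nothing (cf.\ \cite{Shell}). It has two jumps.

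What remains true is that the bound is independent of the parameters. Let $N(n)$ be the supremum of the number of discontinuities over all problems $(GP_n)$. Theorems~\ref{thm:main} and~\ref{thm:many} give
$$\Big\lfloor\frac{(n-1)^2}4\Big\rfloor\le N(n)<5(n+1)(77n)^n.$$
We close with two open questions and a conjecture.

\textbf{Open question 1:} \textit{Is there a bound depending only on $n$ for the utility $c^\beta/\beta$ with $\beta<0$?}

\textbf{Open question 2:} \textit{Is there such a bound for strictly concave production functions with constant elasticity of substitution?}

\textbf{Conjecture:} \textit{One has $N(n)=O(n^2)$.}

\end{document}
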